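# The Critical Hazard of Bayesian Online Change Point Detection with Gaussian Processes: An Infinite-Order Transition and the False Alarm Exponent

Claude

*Autonomous unpublished manuscript*

## Abstract

A change point detector should stay quiet on data that do not change. We study how Bayesian Online Change Point Detection (BOCPD) loses this property as its hazard rate $h$ increases. Each segment is a Gaussian process (GP) from a regular short-memory kernel family whose $d\ge3$ hyperparameters are integrated over a compact set. The data come from one member of the family.

Spurious changes have positive density exactly when $h$ exceeds a critical hazard $h_c$. We prove that this transition has infinite order: the density vanishes faster than every power of $h-h_c$. This bound also holds when look-ahead tests choose the hazards, provided they never exceed $h$. Below $h_c$, when BOCPD is started from the true hyperparameters, its posterior odds of a change exceed $x$ with probability $x^{-b+o(1)}$. As $h$ increases to $h_c$, the exponent $b$ decreases continuously from $1$ to $2/d$, for every such family and regular prior.

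## 1 Introduction

Forecasting from sequential data requires a decision about how much of the past is still relevant. *Change point detection* (CPD) makes this decision by dividing the sequence into segments. Each spurious change point (CP) makes the forecaster discard useful observations.

Bayesian methods place a prior on the segmentation [Barry and Hartigan, 1992]. BOCPD updates the posterior recursively [Adams and MacKay, 2007; Fearnhead and Liu, 2007], and Saatçi et al. [2010] use GPs as its segment models. The usual prior has one parameter, the *hazard rate*. Frequentist guarantees are available for modified procedures, such as the restarted detector of Alami et al. [2020].

Methods based on hypothesis tests control errors through a threshold, as in the GP mean test of Keshavarz et al. [2018]. Han et al. [2019] combine the two approaches. They observe that GP-based BOCPD reports too few or too many changes depending on the hazard, and their Confirmatory BOCPD (CBOCPD) adjusts the hazard by a test on a look-ahead window. Their work raises two questions. How does the number of spurious changes depend on the hazard? How strong must the evidence for a change be before it can be trusted?

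On stationary data, the BOCPD posterior resembles a disordered pinning model, with CPs as contacts. For classical pinning, Giacomin and Toninelli [2006] proved that the free energy vanishes at least quadratically at the critical point. Tang and Chaté [2001] and Derrida and Retaux [2014] predicted an infinite-order transition under strong disorder. The exponent in this prediction was proved for a recursive toy model by Chen et al. [2021]. The closest results to ours concern directed polymers: Junk and Lacoin [2024] identified the critical moment exponent, and Lacoin [2025] proved that the transition has infinite order. These results do not cover BOCPD, whose random weights belong to overlapping intervals of a dependent sequence.

In this paper we study both questions for stationary, correctly specified data, under the assumptions of Section 2.1 with $d\ge3$. The existence of $h_c$ is the easy part. The main results describe how the transition happens:

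- Above $h_c$, the density of spurious CPs is positive but smaller than every power of $h-h_c$. At $h_c$, their expected number among $n$ observations is at most $n^{o(1)}$.
- Below $h_c$, with known initial hyperparameters, the odds needed for false alarm probability $\alpha$ at a given late time are $\alpha^{-1/b+o(1)}$. The exponent $1/b$ is always larger than $1$ and tends to $d/2$ at $h_c$.

We do not compute $h_c$, and we do not determine the exact rate at which the density vanishes.

## 2 Background

### 2.1 GP Models and Assumptions

Let $\Theta\subset\mathbb R^d$ be compact and convex, with an interior point $\theta_0$. For $\theta\in\Theta$, let $K_\theta$ be a stationary kernel on $\mathbb Z$ that includes the observation noise. Its spectral density is $f_\theta(\omega)=\sum_kK_\theta(k)e^{ik\omega}$. Throughout we assume:

- **(A1)** $f_\theta(\omega)>0$, and $f$ and $\nabla_\theta f$ are jointly continuous in $(\theta,\omega)$.
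- **(A2)** $\sup_\theta\sum_k|k|\,|K_\theta(k)|<\infty$.
- **(A3)** $f_\theta\ne f_{\theta_0}$ for $\theta\neq\theta_0$, and the $d$ partial derivatives of $f_\theta$ at $\theta_0$ are linearly independent.
- **(A4)** The prior $\pi$ has a bounded density that is bounded below by a positive constant near $\theta_0$.

For an interval $I$, let $p_\theta(x_I)$ be the centered Gaussian density with kernel $K_\theta$. Put $p=p_{\theta_0}$ and $\bar p=\int p_\theta\,\pi(d\theta)$. The data have density $p$, so no change occurs. We write $\mathbb P$ and $\mathbb E$ for their law and expectation.

### 2.2 Bayesian Online CPD

BOCPD places a CP in each gap between observations with prior probability $h$. Segments are independent, and each draws its own $\theta$ from $\pi$. With the odds $z=h/(1-h)$, define

$$q_n(x_{1:n})=\sum_{k\ge1}\ \sum_{0=t_0<\dots<t_k=n}z^k\prod_{i=1}^k\bar p(x_{t_{i-1}+1:t_i}),\qquad Z_n=\frac{q_n}{p},$$

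and $q_0=1$. The posterior probability of a segmentation is proportional to its term in this sum.

CBOCPD replaces $h$ by data-dependent hazards $h_t$. The posterior then gives a CP after time $t$ the weight $z_t=h_t/(1-h_t)$. In either case, $N_n$ denotes the expectation under $\mathbb P$ of the posterior mean number of CPs.

## 3 Fractional Moments of the Evidence

This section develops the estimates behind the main theorems. Proofs for Sections 3 and 4 are in Appendix A.

### 3.1 Motivational Example

Consider the Radial Basis Function kernel with noise,

$$K_\theta(k)=\sigma^2e^{-k^2/2l^2}+\sigma_{no}^2\mathbf 1\{k=0\}.$$

If $(\sigma^2,l,\sigma^2_{no})$ ranges over a compact box in $(0,\infty)^3$, then (A1)–(A3) hold with $d=3$.

The mean $\mathbb EZ_n=z(1+z)^{n-1}$ grows exponentially for every $z$, so it cannot locate a transition. The following heuristic suggests what can. Suppose that a chance stretch with evidence $e^x$ appears once every $e^{bx}$ steps. A segment joining two such stretches pays an Occam factor of about $e^{-dbx/2}$. Marking all these stretches is therefore profitable when $b<2/d$.

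This leads us to study, for $0<\beta\le1$,

$$A_n(\beta,z)=\mathbb EZ_n^\beta=\int q_n^\beta\,p^{1-\beta},\qquad \phi_n(z)=\mathbb E\log Z_n.$$

We write $\mu_{n,\beta}$ for the law with density $Z_n^\beta p/A_n(\beta,z)$, and often omit $z$.

### 3.2 Gluing Segments

Call a function *admissible* if it is a positive mixture, of finite total weight, of centered Gaussian densities with block diagonal covariances, each block being generated by some $K_\theta$ on an interval. The functions $p$, $\bar p$ and $q_n$ are admissible, as are their products over consecutive intervals.

For a partition of $I$ into intervals $I_1,\dots,I_k$, put

$$J=\log p(x_I)-\sum_j\log p(x_{I_j}).$$

The constants in the next two lemmas depend only on the kernel family.

**Lemma 3.1.**

(a) If $g,g'$ are admissible and $0\le\beta\le1$, then under the law proportional to $g^\beta g'^{\,1-\beta}$ every coordinate has second moment at most $C$.

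(b) If every coordinate has second moment at most $V$ under a law $\nu$, then $\mathbb E_\nu|J|\le Ck(1+V)$.

(c) If $k\le3$, then $\mathbb Ee^{c|J|}\le C$.

**Lemma 3.2.** Let $0<\beta\le1$.

(a) If $g_j$ is admissible on $I_j$, then

$$C^{-k}\prod_j\int g_j^\beta p^{1-\beta}\ \le\ \int\Big(\prod_jg_j\Big)^\beta p^{1-\beta}\ \le\ C^k\prod_j\int g_j^\beta p^{1-\beta}.$$

(b) Let $n_j=|I_j|$, $n=\sum_jn_j$ and $0<\beta_j\le1$. Suppose that $\mu_{n_j,\beta_j}(G_j)\ge1/2$ and that $Z_{n_j}^{\beta-\beta_j}\ge u_j$ on $G_j$. Then

$$\mathbb E\big[Z_n^\beta;\,G_1\times\dots\times G_k\big]\ge C^{-k}\prod_ju_jA_{n_j}(\beta_j).$$

Thus dependence costs only a constant factor at each junction, even on the rare events that dominate the moments. The next lemma gives the Occam factor of one segment.

**Lemma 3.3.** On an interval of length $\ell$, for $0<\beta<1$,

$$\mathbb E[p/\bar p]\le C\ell^{d/2},\qquad \mathbb E(\bar p/p)^\beta\le C_\beta\,\ell^{-d\beta/2}.$$

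### 3.3 The Moment Exponent

**Lemma 3.4.** The limits

$$F(z)=\lim_n\frac{\phi_n(z)}n,\qquad \Lambda(\beta,z)=\lim_n\frac{\log A_n(\beta,z)}n$$

exist, and $\Lambda\ge\beta F\ge0$. They have the following properties.

(a) $F$ is continuous and nondecreasing, and $\phi_n\le nF+C$.

(b) $\Lambda$ is lower semicontinuous, nondecreasing in $z$, and convex in $(\beta,\beta\log z)$. The ratio $\Lambda/\beta$ is nondecreasing in $\beta$. If $\Lambda(\beta,z)=0$, then $A_n(\beta,z)\le C$ for all $n$.

(c) Define $b(z)=\sup\{\beta\in(0,1]:\Lambda(\beta,z)=0\}$, with $\sup\emptyset=0$. Then $b(z)>0$ if and only if $F(z)=0$. In that case $b(z)<1$ and $\Lambda(b(z),z)=0$.

Just above the exponent $b(z)$, moments grow exponentially. This growth is produced by rare stretches of data, which we call *markers*.

**Lemma 3.5.** Let $b=b(z)>0$. There are arbitrarily small $s>0$, each with a number $v>0$, such that $\Lambda(b+s,z)>0$ and the sets

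$$M_m=\{x\in\mathbb R^m:\ |\log Z_m-vm|\le svm\}$$

satisfy $\mu_{m,b+s}(M_m)\to1$ as $m\to\infty$.

The following theorem is the central estimate.

**Theorem 3.1.** Let $b=b(z)>0$ and $0<\eta<b$. For all sufficiently large $L$,

$$\sum_{t=1}^LA_t(b-\eta,z)\le L^{(d+2)\eta}.$$

In particular, $b\ge2/d$.

Lemma 3.4 alone bounds this sum by $CL$. Theorem 3.1 removes almost the whole factor $L$. Its proof joins pieces of arbitrary lengths, separated by markers. Markers are rare enough that the piece lengths can nearly be read off the data, yet they cost very little in the moment of order $b$. A large sum would therefore force that moment to grow exponentially. The argument is in the spirit of pattern insertion for self-avoiding walks [Kesten, 1963].

Since $b<1$, the theorem also shows that $F(z)>0$ for every $z$ when $d\le2$. A critical hazard therefore requires $d\ge3$.

**Lemma 3.6.** Let $d\ge3$.

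(a) For each $\beta\in(2/d,1)$, we have $\Lambda(\beta,z)=0$ for all sufficiently small $z$.

(b) Suppose $b(z)>2/d$. For every sufficiently small $\eta>0$, we have $\sum_nA_n(b(z)-\eta,z')<\infty$ for all $z'$ in a neighborhood of $z$.

## 4 The Critical Hazard

In this section $d\ge3$. Define

$$z_c=\sup\{z:F(z)=0\},\qquad h_c=\frac{z_c}{1+z_c}.$$

**Theorem 4.1.** We have $0<h_c<1$. The function $b$ is a continuous, strictly decreasing bijection from $(0,z_c]$ onto $[2/d,1)$, and $b(z)=0$ for $z>z_c$.

The location of the transition depends on the kernel and the prior. The jump of $b$ from $2/d$ to $0$ depends only on the number of hyperparameters.

### 4.1 Subcritical Case

Suppose that the initial segment is known to have hyperparameters $\theta_0$, and that later segments draw theirs from $\pi$. This idealizes training on an initial stretch without changes. With constant hazard, the posterior odds of at least one change by time $n$ are

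$$O_n=\sum_{t=1}^{n-1}\frac{p(x_{1:n-t})\,q_t(x_{n-t+1:n})}{p(x_{1:n})}.$$

**Theorem 4.2.** Let $h<h_c$, $b=b(z)$ and $\varepsilon>0$. There are $x_0$ and $C$ such that, for all $x\ge x_0$ and $n\ge C\log x$,

$$x^{-b-\varepsilon}\le\mathbb P(O_n\ge x)\le x^{-b+\varepsilon}.$$

Odds of $x$ to one thus occur on unchanged data much more often than with probability $1/x$. For the kernel of Section 3.1 and $h$ close to $h_c$, false alarm probability $\alpha$ requires odds of roughly $\alpha^{-3/2}$.

### 4.2 Critical and Supercritical Cases

**Theorem 4.3.** For every $k\ge1$ there is a constant $C_k$ such that

$$0<F(z)\le C_k(z-z_c)^k\qquad\text{for } z_c<z\le2z_c.$$

Moreover, for every $a>0$ there are $c_a,C_a>0$ such that $\phi_n(z)\le C_a\log(2n)$ whenever $z\le z_c\exp(c_an^{-a})$.

The proof combines Theorem 3.1 with a differential inequality of the type used by Aizenman and Newman [1984] in percolation.

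### 4.3 Confirmatory BOCPD

We now count spurious changes. The hazards $h_t$ may be arbitrary measurable functions of the whole sample. This covers ordinary BOCPD and confirmatory tests with any window size.

**Theorem 4.4.**

(a) If all $h_t\le h_c$, then $N_n\le C_an^a$ for every $a>0$.

(b) If all $h_t\le h$, where $h_c<h<1$, then for every $k\ge1$,

$$\limsup_n\frac{N_n}n\le C_k(h-h_c)^k,$$

with $C_k$ independent of $h$ and of the rule that selects the hazards.

(c) If all $h_t\in[h',h'']$, where $h_c<h'\le h''<1$, then $\liminf_nN_n/n>0$.

Confirming non-changes by lowering the hazard therefore preserves the guarantees (a) and (b). It cannot remove the spurious changes if the lowered hazard still exceeds $h_c$.

## 5 Conclusion

For regular short-memory GP families with at least three hyperparameters, spurious changes appear in BOCPD through a transition of infinite order. Below the transition, false alarms from a correctly initialized detector follow a power law whose exponent reaches $2/d$ at the critical hazard.

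The prediction of Derrida and Retaux [2014] suggests that $\log(1/F(z))$ is of order $(z-z_c)^{-1/2}$. Our proof does not give this rate. We also leave open long-memory kernels, misspecified families, and rules that take hazards on both sides of $h_c$, as the full CBOCPD algorithm does when $\delta$ is small.

## Appendix A: Proofs for Sections 3 and 4

By (A1), all covariance matrices below have their spectrum in a fixed compact subset of $(0,\infty)$. For centered Gaussian densities $g_A,g_B$ with such covariances, simultaneous diagonalization gives

$$\int\sqrt{g_Ag_B}\le e^{-c\|A-B\|_{HS}^2},\qquad \int\frac{g_A^2}{g_B}\le2\quad\text{if }\|A-B\|_{HS}\le c.\tag{1}$$

We also use the following result.

**Theorem A.1** [Chen et al., 2015, Theorem 1(i)]. Let $(X_1,\dots,X_N)$ be a centered Gaussian vector with vector blocks $X_i$ and covariance $\Sigma\preceq\kappa\,\mathrm{diag}(\Sigma_{11},\dots,\Sigma_{NN})$. For measurable $g_i\ge0$,

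$$\mathbb E\prod_ig_i(X_i)\le\prod_i\big(\mathbb Eg_i(X_i)^\kappa\big)^{1/\kappa}.$$

From the proof of Lemma 3.4 onward, constants may depend on $z$ unless stated otherwise.

**Proof of Lemma 3.1.** We conjugate by a slowly varying weight, following Combes and Thomas [1973]. Fix a coordinate $i$. Let $\Psi$ be diagonal with entries $\psi_j=(1+|j-i|/R)^{-1}$, so that $|\psi_j/\psi_l-1|\le|j-l|/R$.

Let $\Sigma$ be any covariance allowed in an admissible function. Schur's test and (A2) give $\|\Psi\Sigma\Psi^{-1}-\Sigma\|\le C/R$. Fix $R$ large enough that $\Psi\Sigma^{-1}\Psi^{-1}$ differs from $\Sigma^{-1}$ by at most half the common lower bound on the spectra of these inverses. Then

$$\langle\Psi^2x,\Sigma^{-1}x\rangle\ge c|\Psi x|^2,\qquad |(\Sigma^{-1}x)_i|\le C|\Psi x|.\tag{2}$$

(a) Let $\mu$ be the normalized density. At every $x$, the vector $-\nabla\log\mu(x)$ is an average of vectors $\Sigma^{-1}x$. Integration by parts and (2) give

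$$\operatorname{tr}\Psi^2=\mathbb E_\mu\langle\Psi^2x,-\nabla\log\mu\rangle\ge c\,\mathbb E_\mu|\Psi x|^2\ge c\,\mathbb E_\mu x_i^2.$$

The left side is bounded independently of the dimension.

(b) Let $\Sigma$ be the covariance of $p$ on $I$, and let $\Sigma'$ be its block diagonal part for the partition. By (A2), $\sum_{i,j}|\Sigma_{ij}-\Sigma'_{ij}|\le Ck$. Hence both the trace norm of $\Sigma-\Sigma'$ and $|\log\det\Sigma-\log\det\Sigma'|$ are at most $Ck$. Now

$$2J=\langle\Sigma^{-1}x,(\Sigma-\Sigma')\Sigma'^{-1}x\rangle+\log\det\Sigma'-\log\det\Sigma.$$

By (2), every coordinate of $\Sigma^{-1}x$ and $\Sigma'^{-1}x$ has second moment at most $CV$ under $\nu$. Expand the quadratic form entrywise and apply Cauchy–Schwarz.

(c) Under $\mathbb P$, the same formula expresses $J$ as a bounded constant plus a Gaussian quadratic form of bounded trace norm. ∎

**Proof of Lemma 3.2.** We have

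$$\Big(\prod_jg_j\Big)^\beta p(x_I)^{1-\beta}=e^{(1-\beta)J}\prod_jg_j^\beta\,p(x_{I_j})^{1-\beta}.\tag{3}$$

For the lower bound in (a), normalize the product on the right of (3) to a probability law and apply Jensen's inequality to $e^{(1-\beta)J}$. For the upper bound, normalize the left side and apply Jensen's inequality to $e^{-(1-\beta)J}$. Under both laws, Lemma 3.1 bounds the mean of $|J|$ by $Ck$.

For (b), restricting the segmentations gives $q_n\ge\prod_jq_{n_j}$. By (3), the expectation in question is at least

$$2^{-k}\prod_ju_jA_{n_j}(\beta_j)\cdot\mathbb E_\nu e^{(1-\beta)J},\qquad \nu=\bigotimes_j\mu_{n_j,\beta_j}(\,\cdot\mid G_j).$$

Conditioning on $G_j$ at most doubles second moments. Jensen's inequality and Lemma 3.1 finish the proof. ∎

**Proof of Lemma 3.3.** Let $\Sigma_\theta$ be the covariance on $\ell$ points. By (A1),

$$\|\Sigma_\theta-\Sigma_{\theta'}\|_{HS}^2\le C\ell|\theta-\theta'|^2.$$

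By (A1) and (A3), the functions $(f_\theta-f_{\theta_0})/|\theta-\theta_0|$ have a compact closure in the uniform norm, and this closure excludes zero. Parseval's identity and Dini's theorem then give, for $\ell\ge\ell_0$,

$$\|\Sigma_\theta-\Sigma_{\theta_0}\|_{HS}^2\ge c\ell|\theta-\theta_0|^2.$$

Let $B$ be the ball of radius $r\ell^{-1/2}$ around $\theta_0$, with $r$ small and fixed. Convexity of $y\mapsto1/y$ gives

$$\frac p{\bar p}\le\pi(B)^{-2}\int_B\frac p{p_\theta}\,\pi(d\theta).$$

The first bound follows from (1) and (A4).

For the second bound we may assume $\ell\ge\ell_0$, since the moment is at most one. Partition $\Theta$ using cubes of diameter $r\ell^{-1/2}$. In a cell of positive prior mass choose a point $\theta'$, and let $\tilde p$ be the normalized mixture of $p_\theta$ over the cell. Put $E=\{p_{\theta'}\le p\}$.

By (1), both $\int_{E^c}p$ and $\int_Ep_{\theta'}$ are at most $e^{-c\ell|\theta'-\theta_0|^2}$. Cauchy–Schwarz and (1) give $\int_E\tilde p\le(2\int_Ep_{\theta'})^{1/2}$. Hölder's inequality on $E$ and on $E^c$ yields

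$$\int\tilde p^{\,\beta}p^{1-\beta}\le\Big(\int_E\tilde p\Big)^\beta+\Big(\int_{E^c}p\Big)^{1-\beta}\le Ce^{-c_\beta\ell|\theta'-\theta_0|^2}.$$

Every cell has prior mass at most $C\ell^{-d/2}$, and these exponentials have a bounded sum over the cells. Subadditivity of $y\mapsto y^\beta$ completes the proof. ∎

**Proof of Lemma 3.4.** Since $q_{n+m}\ge q_nq_m$, Lemmas 3.1 and 3.2 give

$$\phi_{n+m}\ge\phi_n+\phi_m-C,\qquad A_{n+m}\ge A_nA_m/C,$$

with $C$ independent of $\beta$ and $z$. By Fekete's lemma the limits exist, and

$$F=\sup_n\frac{\phi_n-C}n,\qquad \Lambda=\sup_n\frac{\log(A_n/C)}n.\tag{4}$$

They are finite because $\mathbb EZ_n=z(1+z)^{n-1}$. From $Z_n\ge z\bar p/p$, Lemma 3.3 and Jensen's inequality,

$$\mathbb E[1/Z_n]\le Cn^{d/2},\qquad A_n(\beta)\ge e^{\beta\phi_n}\ge c\,n^{-d\beta/2}.\tag{5}$$

Thus $\Lambda\ge\beta F\ge0$.

The function $\log Z_n$ is increasing and convex in $\log z$. This and (4) prove (a). Its perspective $\beta\log Z_n$ is convex in $(\beta,\beta\log z)$, so $\log A_n$ is convex in these variables too. The remaining claims in (b) follow from (4) and monotonicity of $L^\beta$ norms.

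For (c), suppose first that $b>0$. Lower semicontinuity gives $\Lambda(b,z)=0$, and hence $F(z)=0$. Also $b<1$, because $\Lambda(1,z)=\log(1+z)>0$.

Conversely, suppose $F(z)=0$. We use a crude version of the rare-stretch argument of Giacomin and Toninelli [2006]. Fix $m\ge1$ and $x\ge0$ with $\alpha=\mathbb P(Z_m\ge e^x)>0$. Put

$$\kappa=\frac{\max f_{\theta_0}}{\min f_{\theta_0}},\qquad N=\lceil\kappa/\alpha\rceil,\qquad D=mN.$$

Divide $[1,D]$ into $N$ blocks of length $m$. By Theorem A.1, the probability that no block has $Z_m\ge e^x$ is at most $(1-\alpha)^{N/\kappa}\le1/e$.

For a block $B$, let $J_B$ correspond to cutting $[1,D]$ at the ends of $B$. Define

$$\Xi=2|\log z|+2\max_{I\subset[1,D]}\log^+\frac{p(x_I)}{\bar p(x_I)}+\max_B|J_B|,$$

where $I$ ranges over intervals. Lemmas 3.1(c) and 3.3 and a union bound give $\mathbb E\Xi\le C\log(2D)$.

We always have $\log Z_D\ge-\Xi$. If some block has $Z_m\ge e^x$, use one segment on each side of it to get $\log Z_D\ge x-\Xi$. Therefore

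$$x/2-C\log(2D)\le\phi_D\le C.$$

This implies $\mathbb P(Z_m\ge e^x)\le Cme^{-cx}$. For $0<\beta<c$ we get $A_m(\beta)\le C'm$, and so $b>0$. ∎

**Proof of Lemma 3.5.** The convex function $\Lambda(\cdot,z)$ is differentiable almost everywhere. Choose a small $s$ with $b+s<1$ for which the derivative $v$ at $b+s$ exists. Since $\Lambda(b)=0<\Lambda(b+s)$, we have $v>0$.

Under $\mu_{m,b+s}$, the mean of $Z_m^u$ is $A_m(b+s+u)/A_m(b+s)$. Chernoff's bound with small positive and negative $u$ shows that $m^{-1}\log Z_m\to v$ in probability. ∎

**Proof of Theorem 3.1.**

*Step 1: markers.* Put $r=1+bd/\eta$. Apply Lemma 3.5 with $s\le\min\{1/2,\,b\eta/(5r)\}$, and set

$$m=\Big\lceil\frac{2r\log L}{bv}\Big\rceil,\qquad M=M_m.$$

For large $L$,

$$\mu_{m,b+s}(M)\ge\tfrac12,\qquad A_m(b+s)\ge1,\qquad Z_m^{-s}\ge e^{-2svm}\ge L^{-\eta}\ \text{ on }M.\tag{6}$$

Since $A_m(b)\le C$, Markov's inequality also gives

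$$\mathbb P(M)\le Ce^{-bvm/2}\le CL^{-r}.$$

*Step 2: pieces without markers.* For $1\le t\le L$, let $G_t\subset\mathbb R^t$ be the set on which $Z_t\ge L^{-d}$ and no window of $m$ consecutive coordinates belongs to $M$.

Tilting by an increasing function of $Z_t$ cannot increase its lower tail. By (5),

$$\mu_{t,b-\eta}(Z_t<L^{-d})\le\mathbb P(Z_t<L^{-d})\le CL^{-d/2}.$$

Under $\mathbb P$, some window belongs to $M$ with probability at most $CL^{1-r}$. By Hölder's inequality and (5), the probability of this event under $\mu_{t,b-\eta}$ is at most

$$\frac{A_t(b)^{1-\eta/b}\,(CL^{1-r})^{\eta/b}}{A_t(b-\eta)}\le CL^{-d}L^{d/2}.$$

Thus, for large $L$ and all $t\le L$,

$$\mu_{t,b-\eta}(G_t)\ge\tfrac12,\qquad Z_t^\eta\ge L^{-d\eta}\ \text{ on }G_t.\tag{7}$$

*Step 3: concatenation.* For $\mathbf t=(t_1,\dots,t_k)\in\{1,\dots,L\}^k$, put $n(\mathbf t)=\sum_i(t_i+m)$ and

$$E_{\mathbf t}=G_{t_1}\times M\times\dots\times G_{t_k}\times M\subset\mathbb R^{n(\mathbf t)}.$$

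Lemma 3.2(b), (6) and (7) give

$$\mathbb E\big[Z_{n(\mathbf t)}^b;\,E_{\mathbf t}\big]\ge\prod_{i=1}^k\Big(c\,L^{-(d+1)\eta}A_{t_i}(b-\eta)\Big).\tag{8}$$

*Step 4: recovering the lengths.* For fixed $k$ and $n$, a vector $x\in\mathbb R^n$ belongs to at most $m^k$ of the sets $E_{\mathbf t}$.

To see this, suppose $t_1,\dots,t_{i-1}$ have been specified. They determine where piece $i$ starts. Let $u\ge0$ be the offset from that point to the first window of $x$ belonging to $M$. The marker after the piece gives $u\le t_i$. No such window lies inside the piece, so $u+m>t_i$. This leaves at most $m$ values for $t_i$.

Sum (8) over $\mathbf t$ and use $A_n(b)\le C$:

$$\Big(c\,L^{-(d+1)\eta}\sum_{t\le L}A_t(b-\eta)\Big)^k\le m^k\sum_{n\le k(L+m)}A_n(b)\le Cm^kk(L+m).$$

Take $k$th roots and let $k\to\infty$ with $L$ fixed. The sum over $t$ is then at most $CmL^{(d+1)\eta}$. Since $m=O(\log L)$, this proves the stated bound.

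Finally, (5) bounds the same sum below by $cL^{1-d(b-\eta)/2}$. Hence $1-d(b-\eta)/2\le(d+2)\eta$. Letting $\eta\to0$ gives $b\ge2/d$. ∎

**Proof of Lemma 3.6.** We adapt the finite-size criterion of Derrida et al. [2009]. Fix $\beta\in(2/d,1)$ and $k\ge1$. For $n\ge k$, decompose according to the segment $(a,u]$ that contains $k$:

$$q_n=\sum_{0\le a<k\le u\le n}q_a(x_{1:a})\;z\bar p(x_{a+1:u})\;q_{n-u}(x_{u+1:n}).$$

Subadditivity and Lemmas 3.2(a) and 3.3 imply, with $A_0=1$,

$$\sum_{n=k}^NA_n\le\vartheta_k(z)\sum_{n=0}^NA_n,\qquad \vartheta_k(z)=C_\beta z^\beta\sum_{a<k}A_a(\beta,z)\,(k-a)^{1-d\beta/2}.$$

Here $C_\beta$ does not depend on $z$. If $\vartheta_k(z)<1$ for some $k$, then $\sum_nA_n<\infty$. As $\vartheta_k$ is continuous, the same holds in a neighborhood of $z$.

For (a), take $k=1$, for which $\vartheta_1(z)=C_\beta z^\beta$.

For (b), put $\beta=b(z)-\eta$ and $\gamma=\min\{d\beta/2-1,\,1/2\}$. For small $\eta$ we have $\gamma>(d+2)\eta$. Theorem 3.1 gives

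$$\frac1L\sum_{k\le L}\vartheta_k(z)\le CL^{-\gamma}\sum_{a<L}A_a(\beta,z)\le CL^{(d+2)\eta-\gamma}\longrightarrow0.$$

Thus $\vartheta_k(z)<1$ for some $k$. ∎

**Proof of Theorem 4.1.** Lemma 3.6(a) gives $z_c>0$ and $b(z)\to1$ as $z\to0$. By (4),

$$F(z)\ge\phi_1(z)-C\ge\log z-C'$$

with $C'$ independent of $z$. Hence $z_c<\infty$.

Continuity gives $F(z_c)=0$. Lemma 3.4(c) and Theorem 3.1 then give $b(z_c)\ge2/d$. If this inequality were strict, Lemma 3.6(b) would give $F(z')=0$ for some $z'>z_c$. Therefore $b(z_c)=2/d$. For $z>z_c$, Lemma 3.4(c) gives $b(z)=0$.

Let $z<z'\le z_c$. Choose $\beta_1\in(b(z'),1)$ and $z_1>0$ with $\Lambda(\beta_1,z_1)=0$. In the coordinates $(\beta,\beta\log z)$, convexity makes $\Lambda$ vanish on the line segment joining $(b(z'),z')$ to $(\beta_1,z_1)$. Interior points close to the first endpoint have exponent larger than $b(z')$ and odds larger than $z$. Hence $b(z)>b(z')$.

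Left continuity of $b$ follows from lower semicontinuity of $\Lambda$. Right continuity on $(0,z_c)$ follows from Lemma 3.6(b), because $b>2/d$ there. ∎

**Proof of Theorem 4.2.** Since $b>2/d$, Lemmas 3.2(a) and 3.6(b) show that, for every $\beta<b$ sufficiently close to $b$,

$$\sup_n\mathbb EO_n^\beta\le C\sum_tA_t(\beta)<\infty.$$

Markov's inequality gives the upper bound.

For the lower bound, take $s$ and $v$ from Lemma 3.5. Let $m$ be large and $n>m$. Under a law $\nu$, draw the first $n-m$ observations from $p$, and independently draw the last $m$ from $\mu_{m,b+s}(\,\cdot\mid M_m)$. Let $J$ correspond to this cut.

By Lemma 3.1, there is a constant $C_1$ such that

$$B=\{x_{n-m+1:n}\in M_m,\ |J|\le C_1\}$$

has $\nu(B)\ge1/2$. With $Z_m$ evaluated on the last $m$ observations, on $B$ we have

$$O_n\ge Z_me^{-J}\ge e^{(1-s)vm-C_1}$$

and

$$\frac{p}{\nu}=e^JA_m(b+s)\,\mu_{m,b+s}(M_m)\,Z_m^{-(b+s)}\ge c\,e^{-(b+s)(1+s)vm}.$$

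Choose the smallest $m$ with $(1-s)vm-C_1\ge\log x$. Then $m=O(\log x)$, and

$$\mathbb P(O_n\ge x)\ge\mathbb P(B)\ge c\,x^{-(b+s)(1+s)/(1-s)}.$$

Taking $s$ small proves the claim. ∎

**Proof of Theorem 4.3.** Positivity follows from the definition of $z_c$. It suffices to consider small $a>0$. Put $\eta=a/(d+2)$ and $\beta=2/d-\eta$. For $0<\lambda\le1$, define

$$S_N(z)=\sum_{n=0}^Ne^{-\lambda n}A_n(\beta,z).$$

Theorems 3.1 and 4.1 and summation by parts give $S_\infty(z_c)\le C_a\lambda^{-a}$.

Counting segments by their right endpoints gives

$$\frac{\partial q_n}{\partial\log z}=\sum_{t=1}^nq_t(x_{1:t})\,q_{n-t}(x_{t+1:n}).$$

Each product is at most $q_n$, and $\beta<1$. Thus $q_n^{\beta-1}q_tq_{n-t}\le(q_tq_{n-t})^\beta$. Lemma 3.2(a) now gives

$$\frac{\partial A_n}{\partial\log z}\le C\sum_{t=1}^nA_tA_{n-t},\qquad \frac{\partial S_N}{\partial\log z}\le CS_N^2,$$

with $C$ independent of $z$, $\lambda$ and $N$. Integrating from $z_c$ to $z\ge z_c$,

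$$\frac1{S_N(z)}\ge\frac1{S_N(z_c)}-C\log\frac z{z_c}.$$

Letting $N\to\infty$, we obtain $c_a>0$ such that

$$S_\infty(z)\le2C_a\lambda^{-a}\qquad\text{whenever }0\le\log(z/z_c)\le c_a\lambda^a.\tag{9}$$

Finiteness in (9) implies $\beta F(z)\le\Lambda(\beta,z)\le\lambda$. For $z$ close to $z_c$, choose

$$\lambda=\big(c_a^{-1}\log(z/z_c)\big)^{1/a}.$$

This gives $F(z)\le C(z-z_c)^{1/a}$. Since $a$ is arbitrarily small and $F$ is bounded on $(z_c,2z_c]$, the first assertion follows.

For the second, take $\lambda=1/n$ in (9). Then $A_n(\beta,z)\le2eC_an^a$ at $z=z_c\exp(c_an^{-a})$. Use $\phi_n\le\beta^{-1}\log A_n$ and monotonicity in $z$. ∎

**Proof of Theorem 4.4.** Fix the data, so that the odds $z_t$ are fixed. Let $Z^*$ be the sum of all segmentation weights divided by $p$, with one factor $z_t$ for each CP. For constant odds $y$, this sum is $Z_n(y)/y$. Let $N^*$ be the posterior mean number of CPs.

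Suppose all $z_t\le z$, and let $\Delta>0$. Jensen's inequality under the posterior gives

$$e^{\Delta N^*}\le\frac{Z_n(ze^\Delta)}{ze^\Delta Z^*}.$$

Since $Z^*\ge\bar p/p$, Lemma 3.3 yields

$$\Delta N_n\le\phi_n(ze^\Delta)-\log z+\tfrac d2\log n+C.\tag{10}$$

For (a), take $z=z_c$ and $\Delta=c_{a/2}\,n^{-a/2}$ in (10), and apply the second part of Theorem 4.3.

For (b), take $z=h/(1-h)$ and $\Delta=\log(z/z_c)$. Then

$$\limsup_n\frac{N_n}n\le\frac{F(z^2/z_c)}{\log(z/z_c)}.$$

Theorem 4.3 proves the claim for $h$ near $h_c$. For the remaining $h$, use $N_n\le n$.

For (c), let $z'$ and $z''$ be the odds of $h'$ and $h''$. The ratio $Z_n(z_c)/(z_cZ^*)$ is the posterior mean of the product of $z_c/z_t$ over the CPs. By Jensen's inequality it is at least $(z_c/z'')^{N^*}$. Also $Z^*\ge Z_n(z')/z'$. Therefore

$$N_n\log(z''/z_c)\ge\phi_n(z')-\phi_n(z_c)-\log(z'/z_c).$$

Divide by $n$ and use $F(z')>0=F(z_c)$. ∎
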